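# A short proof of the uniform rate for kernel estimates of conditional quantiles of mixing time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conditional quantile estimate obtained by inverting a Nadaraya–Watson estimate of the conditional distribution function. Franke, Mwita and Wang gave its uniform almost sure rate of convergence on compact sets for stationary α-mixing time series, under smoothness, positivity and mixing-rate conditions. We prove their theorem in full, under slightly weaker assumptions, by determining the sign of a single sum. Dependence is handled by stopping a product, and no Bernstein inequality, coupling or density estimate is needed. We also show by examples that their pointwise theorem is false as stated. For a correctly specified quantile model, we prove a corrected version, which adds a condition on pairs of covariates and truncates the estimate in the bias formula.

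**Keywords:** conditional quantile, kernel estimate, strong mixing, uniform consistency, Ville's inequality

## 1 Introduction

Let $V_t=(Y_t,X_t)$, $t\in\mathbb Z$, be a strictly stationary time series in $\mathbb R\times\mathbb R^d$ with mixing coefficients

$$\alpha(s)=\sup\{|P(A_1\cap A_2)-P(A_1)P(A_2)|:\ A_1\in\sigma(V_t,t\le0),\ A_2\in\sigma(V_t,t\ge s)\}.$$

Fix $0<\theta<1$. The function to be estimated is the $\theta$-quantile $\mu_\theta(x)$ of $Y_t$ given $X_t=x$. The motivating case is the model

$$Y_t=\mu_\theta(X_t)+Z_t. \tag{1.1}$$

Here, for some filtration $(\mathcal F_t)$, the response is adapted, $X_t$ is $\mathcal F_{t-1}$-measurable, and $0$ is the $\theta$-quantile of $Z_t$ given $\mathcal F_{t-1}$. Lagged responses as covariates give a quantile autoregression.

Franke, Mwita and Wang (2013), cited below as FMW, estimate $\mu_\theta$ by inverting a kernel estimate of the conditional distribution function. Their main result, Theorem 2.3, is a uniform almost sure rate. Its proof follows Collomb and Härdle (1986). The numerator of the kernel estimate is controlled by the Bernstein inequality of Carbon (1983), and the denominator by a density result of Györfi et al. (1989). The ratio is then inverted, using a bound on its jumps and a preliminary consistency argument. Ould-Saïd et al. (2009) follow a similar plan for truncated data, with Rio's Fuk–Nagaev inequality, which rests on coupling.

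Our proof uses none of these steps. The position of the estimate relative to $y$ is decided by the sign of one sum. Slightly above or below the true quantile, that sum has a drift. A wrong sign then forces a product of variables with mean at most one to be large. If we stop the product when it first becomes large, the definition of $\alpha(s)$ suffices to show that this is unlikely. A Taylor expansion, a finite net and the Borel–Cantelli lemma complete the proof.

The individual devices are classical. The sign argument is standard for sample quantiles (Serfling, 1980, Section 2.3). Stopping a nonnegative product is the idea behind the inequality of Ville (1939), and splitting time into residue classes goes back to Hoeffding (1963). Panraksa (2026) combines that splitting with a one-step mixing bound for products of indicators. Exponential bounds with an additive mixing remainder are also known, see Rio (2017, Theorem 6.1), where the proof is by coupling. What we contribute is the derivation of such a bound by stopping, and the resulting direct proof of the quantile theorem.

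Section 2 contains the assumptions and results. Section 3 gives two counterexamples to the pointwise result of FMW, their Theorem 2.1. The theorems are proved in the appendix, where Sections A.1 and A.2 form the complete proof of the uniform rate.

## 2 Asymptotic behaviour of the kernel quantile estimate

Write $g$ for the density of $X_t$ and $F_x(y)=P(Y_t\le y\mid X_t=x)$, so that $\mu_\theta(x)=\inf\{y:F_x(y)\ge\theta\}$. Given a kernel $K$ and bandwidths $h=h_n$, put $K_t(x)=K((x-X_t)/h)$ and

$$\widehat F_x(y)=\frac{\sum_{t=1}^nK_t(x)\mathbf 1\{Y_t\le y\}}{\sum_{t=1}^nK_t(x)},\qquad \widehat\mu_\theta(x)=\inf\{y:\widehat F_x(y)\ge\theta\},$$

with $0/0=0$ and $\inf\emptyset=\infty$. We work throughout with

$$T_n(x,y)=\sum_{t=1}^nD_t(x,y),\qquad D_t(x,y)=K_t(x)\big(\mathbf 1\{Y_t\le y\}-\theta\big).$$

Suppose the weights are nonnegative and not all zero. Then $\widehat F_x$ is a distribution function, and

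$$\widehat\mu_\theta(x)\le y\iff T_n(x,y)\ge0. \tag{2.1}$$

Note that the weights cannot all vanish if $T_n(x,y)\ne0$.

The following smoothness assumptions are those of FMW.

**(A1)** $K$ is a probability density, bounded by $K_\infty$ and Lipschitz with constant $L$, with $\int uK(u)\,du=0$ and $\int\|u\|^2K(u)\,du<\infty$.

**(A2)** At the points of $\mathcal D=\{(x,y):g(x)>0,\ 0<F_x(y)<1\}$:

- (i) $g(x)$ and $F_x(y)$ are continuous in $(x,y)$, and $g$ is bounded by a constant $\Gamma$.
- (ii) Both are twice continuously differentiable in $x$, with derivatives continuous in $y$. The second derivatives are Hölder continuous in $x$, uniformly in $y$.
- (iii) $F_x$ has a density $f_x(y)$, continuous in $x$ and Hölder continuous in $y$.
- (iv) $f_x(\mu_\theta(x))>0$.

For the uniform result, we fix a compact set $G\subset\mathbb R^d$ and positive integers $s_n$.

**(B1)** $g\ge\gamma>0$ on $G$.

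**(B2)** For some $A<\infty$ and all large $n$, $s_n\le n/2$ and $(n/s_n)\,\alpha(s_n)^{2s_n/(3n)}\le A$.

**(B2′)** $\sum_n n^{2d+3}\alpha(s_n)<\infty$.

**(C)** For some $c_0,\eta_0>0$, we have $f_x(y)\ge c_0$ whenever $x\in G$ and $|y-\mu_\theta(x)|\le\eta_0$.

**Theorem 2.1.** *Assume (A1), (A2), (B1), (C), and either (B2) or (B2′). Let $h\to0$ and $\widetilde S_n=nh^d/(s_n\log n)\to\infty$, and put $S_n=h^2+\widetilde S_n^{-1/2}$. Then*

$$\sup_{x\in G}|\widehat\mu_\theta(x)-\mu_\theta(x)|=O(S_n)\quad a.s.$$

This contains Theorem 2.3 of FMW, whose bound is $O(S_n)+O((nh^d)^{-1})$. As in their proof, the same $s_n$ appears in (B2) and in $\widetilde S_n$. Condition (C) follows from their (C2). We use neither the model (1.1) nor their condition (C1), a global upper bound on $f_x(y)$.

Under the bandwidth condition, (B2) implies (B2′), and the latter can be much weaker. If $\alpha(s)$ has exact order $\rho^s$ with $0<\rho<1$, then (B2) forces $s_n\ge\sqrt n$ for large $n$, whereas (B2′) permits $s_n$ of order $\log n$. Rates without the factor $s_n$ are known for related estimates under further assumptions on joint densities, see Ould-Saïd et al. (2009) and Kong et al. (2010).

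We turn to a fixed point $x$ with $g(x)>0$.

**(A3)** $\alpha(s)=O(s^{-2-\delta})$ for some $\delta>0$.

**(A4)** As $h\to0$, $E[K_0(x)K_s(x)]$ is $o(h^d)$ for each $s\ge1$, and is $O(h^{2d})$ uniformly in $s\ge s_0$ for some $s_0$.

Condition (A3) is taken from FMW, while (A4) is additional. It follows from the usual assumption that the pairs $(X_0,X_s)$, $s\ge1$, have uniformly bounded densities. It also allows the overlapping covariates $X_t=(Y_{t-1},\dots,Y_{t-d})$. For these, with $K$ of compact support, it suffices to have such densities for $s\ge d$ and a bounded density of $(Y_0,\dots,Y_d)$, since the lags $s<d$ then give $O(h^{d+1})$.

Write $\mu=\mu_\theta(x)$, let $\nabla$ denote differentiation in $x$, and put

$$B_\mu=-\frac1{f_x(\mu)}\int\Big\{\frac{(u^T\nabla F_x(\mu))(u^T\nabla g(x))}{g(x)}+\frac12u^T\nabla^2F_x(\mu)u\Big\}K(u)\,du,$$

$$v^2=\frac{\theta(1-\theta)\int K^2(u)\,du}{g(x)f_x(\mu)^2}.$$

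**Theorem 2.2.** *Assume the model (1.1), $g(x)>0$ and (A1)–(A4). Let $h\to0$ and $nh^d\to\infty$.*

*(i) $\widehat\mu_\theta(x)\to\mu$ in probability.*

*(ii) If $nh^{d+4}$ is bounded, then $\sqrt{nh^d}\,(\widehat\mu_\theta(x)-\mu-h^2B_\mu)\to\mathcal N(0,v^2)$ in distribution.*

*(iii) Let $\overline\mu$ be $\widehat\mu_\theta(x)$ truncated to a fixed compact interval with $\mu$ in its interior. If $\liminf nh^{d+4}>0$, then $E\overline\mu-\mu=h^2B_\mu+o(h^2)$.*

The constants agree with those in Theorem 2.1 of FMW. That theorem omits (A4), and it asserts the bias formula for the untruncated estimate whenever $h\to0$ and $nh^d\to\infty$. Theorem 2.2 is therefore narrower than their statement, which cannot hold in full.

## 3 Two examples

In both examples $d=1$, $x=0$, and $K$ satisfies (A1) and vanishes outside $[-1,1]$. The covariates are standard normal. The responses are i.i.d. and independent of the covariates. Hence (1.1) holds with constant $\mu_\theta$, taking $\mathcal F_t$ to be generated by all covariates and by $Y_j$, $j\le t$. We write $\Phi$ for the standard normal distribution function.

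### 3.1 The mean need not exist

Let the $X_t$ be independent and the $Y_t$ standard Cauchy, so that (A1)–(A4) hold. With positive probability, $K_1(0)$ is the only nonzero weight. This event is independent of $Y_1$, and on it $\widehat\mu_\theta(0)=Y_1$. Thus $E\widehat\mu_\theta(0)$ does not exist for any $n$ or $h$.

### 3.2 Consistency and normality can fail without (A4)

We let the covariates visit the neighbourhood of $0$ rarely but for long spells, in the spirit of the Markov chain example of Doukhan, Massart and Rio (1994).

Take three independent i.i.d. sequences: standard normal $Y_t$, symmetric signs $\varepsilon_t$, and lifetimes $\ell_j$ with $P(\ell_j>w)=w^{-4}$ for $w\ge1$. Call $j$ *active* at time $t$ if $j\le t<j+\ell_j$. Almost surely, the set of active indices is finite and contains $t$. Let $W_t$ be their largest lifetime. The function $Q(w)=P(W_0>w)$ is continuous, so

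$$X_t=\Phi^{-1}\big(\tfrac12+\tfrac12\varepsilon_tQ(W_t)\big)$$

is stationary and standard normal. In particular, (A2) holds.

Unless some $j\le0$ is active at time $s$, the sequence $(V_t)_{t\ge s}$ coincides with the one built from indices $j\ge1$ alone, which is independent of $(V_t)_{t\le0}$. Therefore $\alpha(s)\le2\sum_{k\ge s}k^{-4}=O(s^{-3})$, and (A3) holds.

Considering only the $\lfloor w\rfloor$ most recent indices gives

$$Q(w)\ge1-(1-w^{-4})^{\lfloor w\rfloor}\ge w^{-3}/4,\qquad w\ge1.$$

Now $|X_t|\le h$ implies $Q(W_t)\le h$, and so $W_t\ge w_n=(4h)^{-1/3}$. For $1\le t\le n$, the index responsible is either active at time $0$ or lies in $\{1,\dots,n\}$. With $h=n^{-4/5}$ we obtain

$$P\big(\min_{1\le t\le n}|X_t|\le h\big)\le P(W_0\ge w_n)+n(4h)^{4/3}\to0.$$

So all weights vanish with probability tending to one, although $nh\to\infty$ and $nh^5\to0$. The estimate is neither consistent nor asymptotically normal. Assigning it a finite constant when all weights vanish would not restore the normal limit.

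## A Appendix

### A.1 Two lemmas

Let $U\in[0,a]$ depend on $(V_j)_{j\le t-s}$, and let $U'\in[0,b]$ depend on $(V_j)_{j\ge t}$. Writing each as an integral of indicators gives the familiar bound

$$|\operatorname{cov}(U,U')|=\Big|\int_0^a\!\!\int_0^b\operatorname{cov}(\mathbf 1\{U>u\},\mathbf 1\{U'>u'\})\,du'\,du\Big|\le ab\,\alpha(s). \tag{A.1}$$

**Lemma A.1.** *Let $\xi_t=\xi(V_t)$ satisfy $0\le\xi_t\le b$ and $E\xi_t\le1$. For $a>1$ and integers $1\le s\le n$,*

$$P(\xi_1\cdots\xi_n\ge a^s)\le s/a+bn\,\alpha(s).$$

**Proof:** Split $\{1,\dots,n\}$ into its $s$ residue classes modulo $s$. On the event in question, the product over some class is at least $a$. For a class $t_1<\dots<t_m$, define the stopped product by $\Pi_0=1$ and

$$\Pi_k=\Pi_{k-1}+U_k(\xi_{t_k}-1),\qquad U_k=\Pi_{k-1}\mathbf 1\{\Pi_{k-1}<a\}.$$

Then $\Pi_m\ge0$, and $\Pi_m\ge a$ if the product over the class is at least $a$. The variable $U_k$ lies in $[0,a]$ and depends only on times up to $t_k-s$. By $E\xi_{t_k}\le1$ and (A.1),

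$$E\Pi_k-E\Pi_{k-1}\le\operatorname{cov}(U_k,\xi_{t_k})\le ab\,\alpha(s).$$

Markov's inequality gives $P(\Pi_m\ge a)\le1/a+bm\,\alpha(s)$. Now sum over the classes. $\square$

The second lemma is the usual kernel bias calculation. Put $H(x,y)=g(x)(F_x(y)-\theta)$.

**Lemma A.2.** *Assume (A1) and (A2), and let $G\subset\{g>0\}$ be compact. Then the graph of $\mu_\theta$ over $G$ is compact. There are $\eta,C>0$ such that, for $x\in G$, $|y-\mu_\theta(x)|\le\eta$ and $h>0$,*

$$|h^{-d}ED_t(x,y)-H(x,y)|\le Ch^2,\qquad ED_t(x,y)^2\le Ch^d.$$

**Proof:** For small $\epsilon>0$, (A2) gives $F_x(\mu_\theta(x)-\epsilon)<\theta<F_x(\mu_\theta(x)+\epsilon)$. Both inequalities persist when $F_x$ is replaced by $F_{x'}$ with $x'$ near $x$. So $\mu_\theta$ is continuous, and its graph over $G$ is a compact subset of the open set $\mathcal D$.

By (A2 ii), $\nabla^2H$, and hence $\nabla H$, is jointly continuous on $\mathcal D$. Both are thus bounded on a compact neighbourhood of the graph. For small $\eta$ and $(x,y)$ as in the statement, it follows that

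$$|H(x+w,y)-H(x,y)-w^T\nabla H(x,y)|\le C'\|w\|^2\quad\text{for all }w\in\mathbb R^d. \tag{A.2}$$

For $\|w\|\le\eta$ this is Taylor's formula. For $\|w\|>\eta$ it holds because $|H|\le\Gamma$ and $\nabla H(x,y)$ is bounded.

Since $h^{-d}ED_t(x,y)=\int K(u)H(x-hu,y)\,du$, the first claim follows from (A.2) and (A1). For the second, $ED_t^2\le K_\infty EK_t(x)\le K_\infty\Gamma h^d$. $\square$

### A.2 Proof of Theorem 2.1

Throughout, $n$ exceeds a threshold that does not depend on $x\in G$. In particular, $h\le1$, $s_n\le n$ and $S_n\ge n^{-1/2}$.

We may assume (B2′). Indeed, $m=n/s_n\ge\widetilde S_n\log n$, so (B2) gives $\alpha(s_n)\le(A/m)^{3m/2}\le e^{-m}\le n^{-\widetilde S_n}$, where $\widetilde S_n\to\infty$.

*The sign at one point.* Put $r=2d+5$ and $M=(r+1+2C)/(\gamma c_0)$, with $C$ from Lemma A.2. Fix $x\in G$ and $\sigma\in\{-1,1\}$. Let $y=\mu_\theta(x)+\sigma MS_n$ and $D_t=D_t(x,y)$.

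Since $S_n\to0$, conditions (B1) and (C) give $\sigma H(x,y)\ge\gamma c_0MS_n$. As $h^2\le S_n$, Lemma A.2 yields $\sigma ED_t\ge(\gamma c_0M-C)S_nh^d$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get

$$Ee^{-\sigma S_nD_t}\le1-\sigma S_nED_t+S_n^2ED_t^2\le1-(r+1)S_n^2h^d.$$

Hence the variables

$$\xi_t=\exp\{(r+1)S_n^2h^d-\sigma S_nD_t\}$$

satisfy $E\xi_t\le1$. They are also at most $2$, because $S_n\to0$ and $|D_t|\le K_\infty$.

We have $nS_n^2h^d\ge s_n\log n$. So $\sigma T_n(x,y)\le1$ implies

$$\xi_1\cdots\xi_n\ge\exp\{(r+1)s_n\log n-S_n\}\ge(n^r)^{s_n}.$$

Lemma A.1 with $a=n^r$, $b=2$ and $s=s_n$ now gives

$$P\big(\sigma T_n(x,\mu_\theta(x)+\sigma MS_n)\le1\big)\le n^{-2d-4}+2n\,\alpha(s_n). \tag{A.3}$$

*The sign at all points.* The graph of $\mu_\theta$ over $G$ is bounded in $\mathbb R^{d+1}$. Choose a point of the graph in each grid cube of diameter $n^{-2}$ that it meets. This gives a set $G_n\subset G$ of $O(n^{2d+2})$ points such that each $x\in G$ has an $x'\in G_n$ with

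$$\|x-x'\|\le n^{-2},\qquad|\mu_\theta(x)-\mu_\theta(x')|\le n^{-2}.$$

By (B2′), the bounds (A.3) are summable over both signs, the points of $G_n$, and $n$. By the Borel–Cantelli lemma, almost surely for all large $n$ and all $x'\in G_n$,

$$T_n(x',\mu_\theta(x')-MS_n)<-1,\qquad T_n(x',\mu_\theta(x')+MS_n)>1.$$

Replacing the first argument $x'$ by $x$ changes either sum by at most $nLn^{-2}/h\le L/(nh^d)\le1$, so both signs are preserved. By (2.1), $|\widehat\mu_\theta(x)-\mu_\theta(x')|\le MS_n$. Therefore

$$\sup_{x\in G}|\widehat\mu_\theta(x)-\mu_\theta(x)|\le MS_n+n^{-2}\le(M+1)S_n.\qquad\square$$

### A.3 Proof of Theorem 2.2

Under (1.1), the centred indicators of $\{Z_t\le0\}$ are martingale differences. This fact underlies value-at-risk backtesting (Engle and Manganelli, 2004), and FMW use it for that purpose. For martingale methods in kernel quantile estimation, see also Chaouch and Khardani (2013).

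We need the following case of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). Let $\zeta_{nt}$, $1\le t\le n$, be martingale differences for $(\mathcal F_t)$, with $|\zeta_{nt}|\le c_n$ for constants $c_n\to0$. If $\sum_tE[\zeta_{nt}^2\mid\mathcal F_{t-1}]$ tends in probability to a constant $\tau^2>0$, then $\sum_t\zeta_{nt}\to\mathcal N(0,\tau^2)$ in distribution.

Write $N=nh^d$, $K_t=K_t(x)$, $g=g(x)$ and $f=f_x(\mu)$.

*Variances.* Let $U_t=u_n(V_t)$ with $|U_t|\le K_t$. By (A.1), applied after adding $K_\infty$, and by $EK_0\le\Gamma h^d$,

$$|\operatorname{cov}(U_0,U_s)|\le\kappa_s=\min\{4K_\infty^2\alpha(s),\ E[K_0K_s]+\Gamma^2h^{2d}\}.$$

By (A4), $h^{-d}\kappa_s\to0$ for each $s\ge1$. For $s\ge s_0$, bounding the minimum by the geometric mean shows that $h^{-d}\kappa_s$ is at most a constant times $\alpha(s)^{1/2}$. This is summable by (A3). Dominated convergence gives $\sum_{s\ge1}\kappa_s=o(h^d)$. Thus, uniformly over such $U_t$,

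$$\operatorname{var}\sum_{t=1}^nU_t\le nEU_0^2+o(N)=O(N). \tag{A.4}$$

Taking $U_t=K_t^2/K_\infty$, and noting that $h^{-d}EK_0^2\to g\int K^2$, we obtain

$$N^{-1}\sum_{t=1}^nK_t^2\to g\int K^2\quad\text{in probability}. \tag{A.5}$$

In particular, (2.1) applies with probability tending to one.

*The limit law of $T_n$.* Let $y_n\to\mu$ and $I_t=\mathbf 1\{Z_t\le0\}$. The conditional density gives $P(Z_t=0)=0$, so $E[I_t\mid\mathcal F_{t-1}]=\theta$ by (1.1). Decompose

$$D_t(x,y_n)=K_t(I_t-\theta)+R_t,\qquad R_t=K_t(\mathbf 1\{Y_t\le y_n\}-I_t).$$

The function $H$ is bounded, and it is continuous and zero at $(x,\mu)$. Hence

$$ER_0^2=h^d\int K^2(u)\,|H(x-hu,y_n)|\,du=o(h^d),$$

and $\operatorname{var}\sum_tR_t=o(N)$ by (A.4). By (A.5), the central limit theorem applies to $\zeta_{nt}=N^{-1/2}K_t(I_t-\theta)$. Together these give

$$N^{-1/2}\{T_n(x,y_n)-ET_n(x,y_n)\}\to\mathcal N(0,g^2f^2v^2). \tag{A.6}$$

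To find the mean, consider

$$h^{-2}\{H(x-hu,y_n)-H(x,y_n)+hu^T\nabla H(x,y_n)\}.$$

This tends to $\frac12u^T\nabla^2H(x,\mu)u$, and it is dominated by $C'\|u\|^2$ by (A.2) with $G=\{x\}$. Since $F_x(\mu)=\theta$, the integral of the limit against $K$ is $-gfB_\mu$. Therefore

$$ET_n(x,y_n)=N\{H(x,y_n)-h^2gfB_\mu+o(h^2)\}. \tag{A.7}$$

*Parts (i) and (ii).* Let $\rho_n\to0$ be positive with $h^2=O(\rho_n)$. For fixed $z\in\mathbb R$, take $y_n=\mu+h^2B_\mu+z\rho_n$. Then (A.7) equals $N\rho_ngf\,(z+o(1))$. Convergence of distribution functions to a continuous limit is uniform, so (2.1) and (A.6) give

$$P\big(\widehat\mu_\theta(x)\le\mu+h^2B_\mu+z\rho_n\big)=\Phi\big(\sqrt N\rho_n(z+o(1))/v\big)+o(1). \tag{A.8}$$

The choice $\rho_n=h^2+N^{-1/4}$ with $z=\pm1$ proves (i). The choice $\rho_n=N^{-1/2}$ proves (ii).

*Part (iii).* It suffices to consider subsequences along which $Nh^4\to\lambda\in(0,\infty]$. By (i), and by (A.8) with $\rho_n=h^2$, the variable $h^{-2}(\overline\mu-\mu)$ converges in distribution to $\mathcal N(B_\mu,v^2/\lambda)$, which is a point mass if $\lambda=\infty$. It remains to prove uniform integrability.

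By Lemma A.2 and $f>0$, there are $c,z_0,\epsilon_0>0$ such that $\pm ET_n(x,\mu\pm\epsilon)\ge cN\epsilon$ for $z_0h^2\le\epsilon\le\epsilon_0$. By (A.4) and Chebyshev's inequality, both sums have the sign of their mean outside an event of probability $O((N\epsilon^2)^{-1})$. As $Nh^4$ is bounded away from zero, (2.1) gives

$$P(|\overline\mu-\mu|>zh^2)\le C''z^{-2}\qquad\text{for }z_0\le z\le\epsilon_0h^{-2}.$$

Since $|\overline\mu-\mu|$ is bounded by the length of the truncation interval, this extends to all $z\ge z_0$ with a larger constant. Uniform integrability follows. $\square$
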